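\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Input-to-State Stable Output Regulation of Second-Order Polynomial Systems Without Bounds on the Plant Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a regulator can have a strict Lyapunov function when no bound on the plant parameters is known. The answer is positive for second-order polynomial systems with a constant positive control gain and an unknown harmonic exosystem. The design uses only bounds on the degree of the plant and on the order and frequencies of the exosystem. One continuous time-periodic regulator renders a compact output zeroing manifold globally asymptotically stable, and input-to-state stable with respect to unmodeled input disturbances, for all values of the coefficients and amplitudes. No excitation condition is imposed. The regulator has a dynamic gain that generates a probing signal, and the response of the internal model determines how fast this gain returns to zero. The stability estimates depend on the plant, and no exponential rate is claimed. The regulator can be made locally H\"older continuous with any exponent below one. We prove that it cannot be made locally Lipschitz and that the bound on the frequencies cannot be removed. Finally, the result is applied to the Duffing system with arbitrary coefficients.
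\end{abstract}

\section{Introduction}

Output regulation is the problem of tracking references and rejecting disturbances that are generated by an autonomous exosystem. Its solution rests on the internal model principle \cite{FW,IB}. For uncertain nonlinear systems, the internal model turns regulation into the stabilization of an augmented system \cite{HC}.

When the exosystem is uncertain, adaptive internal models can be used \cite{SIM,LCH}. Their Lyapunov functions generally have only semidefinite derivatives. For the standard adaptive error model, uniform asymptotic stability is equivalent to persistent excitation \cite{MN}. Without excitation, small disturbances may cause drift and bursting \cite{And}. This has motivated nonadaptive designs \cite{BI,MP,IMP,WGCB}. In particular, Lu, Guay, Harry, Wang and Cooper \cite{Lu} treat second-order systems with two internal models, one for the steady-state velocity and one for the steady-state input, and construct a strict Lyapunov function. Output feedback systems of arbitrary relative degree are treated in \cite{WGB}. Both designs assume that no steady-state harmonic vanishes, and both compute their gains from known compact sets of parameters and amplitudes. Corollary~1 of \cite{Lu} replaces one of these gains by an adaptive gain. That gain never decreases, and the Lyapunov function is then no longer strict.

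The same conflict is familiar in robust adaptive control. A fixed leakage \cite{IK} needs no parameter bound, but it leaves a residual error even without disturbances. A switching leakage \cite{IT} removes this error and needs a bound. An error-weighted leakage \cite{NA} relies on excitation for exact convergence. The deadzone-adapted controllers of Karafyllis and Krstic \cite{KK1} need neither bounds nor excitation, and they regulate to an assignable neighborhood of zero. See \cite{KK2} for the stability notions attained by adaptive schemes. We know of no regulator that combines exact regulation, a strict Lyapunov function and input-to-state stability (ISS) with neither parameter bounds nor an excitation condition.

In this paper, we construct such a regulator for second-order polynomial systems of known maximal degree with a constant positive control gain. The exosystem is harmonic, with known order and a known frequency bound. There are three contributions. First, one regulator renders a compact output zeroing manifold ISS for all coefficients, control gains and amplitudes (Theorem~\ref{thm1}). Second, every closed loop has a smooth strict Lyapunov function, and its long-run mean error stays below a prescribed level under every bounded disturbance (Corollary~\ref{cor1}). Third, we determine limits of this result (Theorem~\ref{thm2}). Every H\"older exponent below one is attainable, but the exponent one is not. The frequency bound is indispensable, and the coefficients cannot be allowed to vary arbitrarily in time.

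Several ingredients are known. The use of two internal models follows \cite{Lu}, and their high-gain form follows \cite{BI,IMP}. Fractional powers that dominate linear terms near the origin are standard in finite-time control \cite{BB}. Excitation that is generated by the controller and later removed appears in \cite{KS,CHW,AG}. The new element is the leakage law. A fractional power creates a thin region of attraction whose width depends on the unknown size of the plant. Probing makes this size visible in the norm of the internal model state. The leakage is scaled by that norm, so it can balance the growth of the gain only after the thin region has been reached.

Section~\ref{s2} states the problem, and Section~\ref{s3} contains the design and the proofs. Section~\ref{s4} treats the Duffing system, and Section~\ref{s5} concludes the paper.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum, $|X|_\A$ for the distance from $X$ to a set $\A$, and $\imath$ for the imaginary unit. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. For a smooth signal $y$, let $J_ny=\col(y,\dot y,\dots,y^{(n-1)})$. The row vector $\Gamma=[1\ 0\ \cdots\ 0]$ has the dimension required by the context. Differential inequalities hold almost everywhere.

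\section{Problem Formulation and Assumptions}\label{s2}

We consider the system
\begin{equation}\label{plant}
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,v,w)+b(w)u+d
\end{equation}
with state $x=\col(x_1,x_2)\in\R^2$, input $u\in\R$, and a measurable bounded unmodeled disturbance $d$. The exogenous signal $v\in\R^{n_v}$ and the tracking error are given by
\begin{equation}\label{exo}
\dot v=S(\sigma)v,\qquad e=x_1-h(v,w).
\end{equation}
The parameters $w\in\mathbb W$ and $\sigma\in\mathbb S$ are constant and unknown. The sets $\mathbb W$ and $\mathbb S$ need not be bounded.

\begin{ass}\label{a1}
There is a known $\bar\omega>0$ such that, for all $\sigma\in\mathbb S$, the matrix $S(\sigma)$ is diagonalizable over $\mathbb C$ with eigenvalues in $\imath[-\bar\omega,\bar\omega]$.
\end{ass}

\begin{ass}\label{a2}
There is a known integer $q\ge1$ such that, for all $w\in\mathbb W$, $f$ and $h$ are polynomials of degree at most $q$ in $(x,v)$ and $v$, respectively. Moreover, $b(w)>0$.
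\end{ass}

Thus $w$ may list all coefficients of $f$ and $h$, each ranging over $\R$, together with $b\in(0,\infty)$. We use control laws
\begin{equation}\label{law}
\dot\vartheta=F(t,\vartheta,e,x),\qquad u=H(t,\vartheta,e,x),\qquad \vartheta\in\R^{n_\vartheta},
\end{equation}
where $F$ and $H$ are continuous and $T$-periodic in $t$. Time-invariant laws are a special case. By Assumption~\ref{a1}, every $v(0)$ lies in a compact invariant set $\mathbb V$ of the exosystem. We regard the closed loop as a time-invariant system with input $d$ and state
\[
X=(t\bmod T,\ v,\ x,\ \vartheta)\in(\R/T\mathbb Z)\times\mathbb V\times\R^2\times\R^{n_\vartheta}.
\]
The initial phase of the clock is arbitrary, and in computations we absorb it by a shift of time. Uniqueness of solutions is not assumed. An \emph{entire solution} is a solution with $d=0$ defined on all of $\R$. A set is \emph{invariant} if each of its points lies on an entire solution contained in the set.

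\begin{prob}\label{p1}
Find one control law \eqref{law} with the following property. For all $w\in\mathbb W$, $\sigma\in\mathbb S$ and every nonempty compact invariant set $\mathbb V$ of the exosystem, there are a nonempty compact invariant set $\A$ on which $e=0$, and functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, such that every maximal solution exists for all $t\ge0$ and satisfies
\begin{equation}\label{iss}
|X(t)|_\A\le\beta(|X(0)|_\A,t)+\gamma(\|d\|_\infty).
\end{equation}
\end{prob}

\begin{rem}
The estimate \eqref{iss} includes the state of the regulator. It therefore excludes drift under bounded disturbances, as well as bursts of fixed size under arbitrarily small ones. It also gives $e(t)\to0$ whenever $d(t)\to0$. The functions $\beta$ and $\gamma$ may depend on $(w,\sigma,\mathbb V)$, but the control law may not.
\end{rem}

Put $m=1/b(w)$. The solution of the regulator equations is
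\[
\mathbf x_1=h(v,w),\qquad \mathbf x_2=\dot{\mathbf x}_1,\qquad \mathbf u=m\big(\dot{\mathbf x}_2-f(\mathbf x_1,\mathbf x_2,v,w)\big).
\]
The tracking error obeys
\begin{equation}\label{err}
m\ddot e=u+md+P(t,e,\dot e),
\end{equation}
where
\[
P(t,e,\dot e)=m\big(f(\mathbf x_1+e,\mathbf x_2+\dot e,v,w)-\dot{\mathbf x}_2\big)=\sum_{i+j\le q}P_{ij}(t)\,e^i\dot e^j .
\]
The signals $\mathbf x_2$ and $P_{ij}$ are polynomials in $v(t)$ of degree at most $q^2$. Let $n_1=\binom{n_v+q^2}{n_v}$ and $\Omega_1=q^2\bar\omega$. In eigencoordinates of $S(\sigma)$, each of the $n_1$ monomials of degree at most $q^2$ is a multiple of $\exp(\imath\omega_lt)$ with $\omega_l\in[-\Omega_1,\Omega_1]$. Hence $\mathbf x_2$, all $P_{ij}$, and the constants solve one common equation
\begin{equation}\label{ode}
\prod_{l=1}^{n_1}\big(\ddt-\imath\omega_l\big)y=0,\qquad \omega_l\in[-\Omega_1,\Omega_1].
\end{equation}
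The frequencies $\omega_l$ are unknown and may coincide.

\section{Main Results}\label{s3}

Fix $\alpha\in(0,1)$ and put
\[
p=\frac1{1-\alpha}>1,\qquad \rho(\varsigma)=\varsigma+\varsigma^q\quad(\varsigma\ge0).
\]
A constant is called \emph{structural} if it depends only on $q,n_v,\bar\omega,\alpha$ and on the probing signal and internal models, which are chosen below from these data. The letter $C$ denotes structural constants whose values may change.

\subsection{Internal model design}

Let $\E(n,\Omega)$ be the set of functions $y:\R\to\mathbb C$ that solve $\prod_{l=1}^n(\ddt-\imath\omega_l)y=0$ for some $\omega_1,\dots,\omega_n\in[-\Omega,\Omega]$. The next lemma applies the construction of \cite{BI} to this set. It places no restriction on the amplitudes.

\begin{lem}\label{l1}
For all $n$ and $\Omega$, there are a globally Lipschitz map $G:\R^{2n}\to\R^{2n}$, a vector $N\in\R^{2n}$, and an inner product with norm $\|\cdot\|_*\ge\|\cdot\|$ such that
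\begin{align}
\ddt J_{2n}y&=G(J_{2n}y)+Ny &&\text{for all real } y\in\E(n,\Omega),\label{im1}\\
\langle\eta-\eta',G(\eta)-G(\eta')\rangle_*&\le-\|\eta-\eta'\|_*^2 &&\text{for all }\eta,\eta'\in\R^{2n}.\label{im2}
\end{align}
\end{lem}

\begin{proof}
If $y,\tilde y\in\E(n,\Omega)$, then $y-\tilde y\in\E(2n,\Omega)$. With $L=(1+\Omega)^{2n}$, this gives
\[
|y^{(2n)}(0)-\tilde y^{(2n)}(0)|\le L\|J_{2n}y(0)-J_{2n}\tilde y(0)\|.
\]
Thus $J_{2n}y(0)\mapsto y^{(2n)}(0)$, for real $y\in\E(n,\Omega)$, is a well-defined $L$-Lipschitz function on a subset of $\R^{2n}$. Extend it to an $L$-Lipschitz function $\chi$ on $\R^{2n}$ \cite{McS}. Since $\E(n,\Omega)$ is shift invariant, $y^{(2n)}=\chi(J_{2n}y)$ at all times.

Let $A$ be the upper shift matrix. Choose $l=\col(l_1,\dots,l_{2n})$ such that $M=A-l\Gamma$ is Hurwitz, and let $\Pi M+M^T\Pi=-2I$. For $g\ge\max\{1,(L+1)\|\Pi\|\}$, put
\[
N=\col(l_1g,\dots,l_{2n}g^{2n}),\qquad G(\eta)=(A-N\Gamma)\eta+\col(0,\dots,0,\chi(\eta)).
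\]
Then \eqref{im1} holds. With $D_g=\operatorname{diag}(1,g^{-1},\dots,g^{1-2n})$ and $\xi=D_g(\eta-\eta')$, we have
\[
\xi^T\Pi D_g\big(G(\eta)-G(\eta')\big)\le(-g+L\|\Pi\|)\|\xi\|^2\le-\xi^T\Pi\xi .
\]
A sufficiently large multiple of $D_g\Pi D_g$ defines the required inner product.
\end{proof}

Next, fix $\varpi>2\Omega_1$ and $T=2\pi/\varpi$. Choose a real trigonometric polynomial $\psi$ of period $T$, with $|\psi|\le1$ and $|\dot\psi|\le1$, such that
\begin{equation}\label{ind}
\ddot\psi\quad\text{and}\quad\psi^i\dot\psi^j\ \ (i+j\le q)\quad\text{are linearly independent.}
\end{equation}
Such a signal exists. The functions $y_3$ and $y_1^iy_2^j$ are linearly independent on $\R^3$, hence on some finite subset of $\R^3$. Trigonometric Hermite interpolation gives a $\psi$ for which $(\psi,\dot\psi,\ddot\psi)$ passes through every point of this subset. Multiplying $\psi$ by a small positive number preserves \eqref{ind}.

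Let $\ell$ be the degree of $\psi$, and put $n_2=(2q\ell+1)n_1$ and $\Omega_2=\Omega_1+q\ell\varpi$. For a constant $a$, the input that produces $e=a\psi$ in \eqref{err} with $d=0$ is
\begin{equation}\label{U}
U(t,a)=ma\ddot\psi(t)-P\big(t,a\psi(t),a\dot\psi(t)\big).
\end{equation}
Note that $U(t,0)=\mathbf u$. Let $\eta^\star(t,a)=J_{2n_2}U(t,a)$, where the derivatives are taken in $t$ with $a$ fixed.

For the analysis only, we measure the size of the plant near time $t$ by
\[
\theta(t)=m+\sum_{i+j\le q}\|J_{n_1}P_{ij}(t)\|,\qquad
\Theta(t)=1+\sup_{\tau\in\R}\ \theta(\tau)\exp\Big(-\frac{|t-\tau|}{4p}\Big).
\]
For fixed $(w,\sigma,\mathbb V)$, $\Theta$ is bounded, uniformly in $v(0)\in\mathbb V$. It is locally Lipschitz, and
\begin{equation}\label{Th}
\Theta\ge1+\theta\ge1+m,\qquad |\dot\Theta|\le\Theta/(4p).
\end{equation}
The following lemma shows that a large plant needs a large input to follow the probing signal.

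\begin{lem}\label{l2}
Under Assumptions \ref{a1} and \ref{a2}, $U(\cdot,a)\in\E(n_2,\Omega_2)$. Moreover, for all $t\in\R$ and $|a|\le1$,
\begin{equation}\label{cert}
\|\partial_a\eta^\star(t,a)\|\le C\Theta(t),\qquad |a|^q\,\Theta(t)\le C\big(1+\|\eta^\star(t,a)\|\big).
\end{equation}
\end{lem}

\begin{proof}
Denote the functions in \eqref{ind} by $\psi_j$ and their Fourier coefficients by $\hat\psi_j(l)$. For any solutions $y_j$ of one equation \eqref{ode}, write
\[
y=\sum_jy_j\psi_j=\sum_{|l|\le q\ell}\exp(\imath l\varpi t)\,g_l,\qquad g_l=\sum_j\hat\psi_j(l)\,y_j .
\]
Each $g_l$ solves \eqref{ode}, so $y\in\E(n_2,\Omega_2)$. The signal $U(\cdot,a)$ has this form, with the $y_j$ equal to $ma$ and $-a^{i+j}P_{ij}$. This proves the first assertion. By \eqref{ode}, the derivatives of $P_{ij}$ of order below $2n_2$ are bounded by $C\theta$. This proves the first inequality in \eqref{cert}.

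Suppose that $J_{2n_2}y(t)=0$ for some $t$. Then $y\equiv0$. Since $\varpi>2\Omega_1$, the terms $\exp(\imath l\varpi t)g_l$ solve equations with pairwise disjoint sets of characteristic roots, so every $g_l$ vanishes. By \eqref{ind}, the matrix $(\hat\psi_j(l))_{l,j}$ has full column rank, so every $y_j$ vanishes. Now $J_{2n_2}y(t)$ is a linear function of the vectors $J_{n_1}y_j(t)$, and we have just shown that it is injective. Its matrix depends continuously on $(\omega_1,\dots,\omega_{n_1},t\bmod T)$, which ranges over a compact set. Hence $\sum_j\|J_{n_1}y_j(t)\|\le C\|J_{2n_2}y(t)\|$. Applied to $U$, this yields
\[
|a|^q\theta(t)\le C\|\eta^\star(t,a)\|.
\]

It remains to show that $\Theta\le1+C\theta$. For a solution $y$ of \eqref{ode}, put $\xi_0=y$ and $\xi_l=(\ddt-\imath\omega_l)\xi_{l-1}$. Then $\xi_{n_1}=0$ and $\big|\ddt|\xi_{l-1}|\big|\le|\xi_l|$. The vectors $\col(\xi_0,\dots,\xi_{n_1-1})$ and $J_{n_1}y$ are related by a triangular matrix with unit diagonal and entries bounded by $C$. Repeated integration gives $\theta(\tau)\le C(1+|t-\tau|)^{n_1}\theta(t)$, and the claim follows.
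\end{proof}

For $i=1,2$, let $(G_i,N_i)$ be given by Lemma~\ref{l1} for $(n_i,\Omega_i)$. We write $\|\cdot\|_*$ for both norms. Given $\delta\in(0,1/16]$ and $\varepsilon_0\in(0,1]$, the regulator is
\begin{subequations}\label{reg}
\begin{align}
\dot\eta_1&=G_1(\eta_1-N_1e)+N_1x_2,\\
\dot\eta_2&=G_2(\eta_2)+N_2u,\\
\dot k&=\phi-\varepsilon,\label{gain}\\
u&=\Gamma\eta_2-|\zeta|^\alpha\sgn\zeta-|k|\zeta-|\zeta|^q\zeta ,
\end{align}
\end{subequations}
where
\begin{gather}
a=\frac{\delta k}{1+|k|},\qquad z=e-a\psi(t),\qquad
\zeta=x_2-\Gamma(\eta_1-N_1e)-a\dot\psi(t)+z,\notag\\
\phi=\rho(|z|)+\rho(|\zeta|),\qquad
\varepsilon=\varepsilon_0\sgn(k)\Big(\frac{|a|^q}{1+\|\eta_2\|}\Big)^{p}.\label{leak}
\end{gather}
The state $k$ sets both the feedback gain and the probing amplitude $a$. The leakage $\varepsilon$ satisfies
\begin{equation}\label{eps}
|\varepsilon|\le\varepsilon_0|a|^q\le\delta .
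\end{equation}
The regulator measures only $e$ and $x_2$. Apart from $|\zeta|^\alpha\sgn\zeta$, all its terms are locally Lipschitz.

\subsection{Error dynamics}

Introduce the coordinates
\[
\bar\eta_1=\eta_1-N_1e-J_{2n_1}\mathbf x_2,\qquad
\bar\eta_2=\eta_2-\eta^\star(t,a)-mN_2\zeta .
\]
Since $x_2=\dot e+\mathbf x_2$, we have $\dot e=a\dot\psi+\zeta-z+\Gamma\bar\eta_1$. By Lemmas \ref{l1} and \ref{l2}, $\partial_t\eta^\star=G_2(\eta^\star)+N_2U$. Together with \eqref{err} and \eqref{U}, these identities give
\begin{subequations}\label{aug}
\begin{align}
\dot{\bar\eta}_1&=G_1(J_{2n_1}\mathbf x_2+\bar\eta_1)-G_1(J_{2n_1}\mathbf x_2),\label{aug1}\\
\dot z&=-z+\zeta+\Gamma\bar\eta_1-\dot a\psi,\label{aug2}\\
\dot{\bar\eta}_2&=G_2(\eta^\star+\bar\eta_2+mN_2\zeta)-G_2(\eta^\star)-N_2\Delta-\dot a\,\partial_a\eta^\star,\label{aug3}\\
m\dot\zeta&=u-U(t,a)+\Delta,\label{aug4}
\end{align}
\end{subequations}
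where
\[
\Delta=P(t,e,\dot e)-P(t,a\psi,a\dot\psi)+m\big(d+\dot z-\dot a\dot\psi-\Gamma\dot{\bar\eta}_1\big).
\]

\begin{lem}\label{l3}
Let $\nu=\phi+|\varepsilon|+\rho(\|\bar\eta_1\|)+|d|$. Under Assumptions \ref{a1} and \ref{a2}, there is a structural constant $c\ge1$, independent of $\delta$ and $\varepsilon_0$, such that every solution satisfies
\begin{subequations}
\begin{align}
\ddt\|\bar\eta_1\|_*&\le-\|\bar\eta_1\|_*,\label{i1}\\
\ddt|z|&\le-|z|+|\zeta|+\|\bar\eta_1\|+\frac{\delta(\phi+|\varepsilon|)}{(1+|k|)^2},\label{i2}\\
\ddt\|\bar\eta_2\|_*&\le-\|\bar\eta_2\|_*+c\Theta\nu,\label{i3}\\
m\ddt|\zeta|&\le-|\zeta|^\alpha-|k||\zeta|-|\zeta|^{q+1}+\|\bar\eta_2\|_*+c\Theta\nu,\label{i4}\\
|a|^q\Theta&\le c(1+\|\eta_2\|)+c\big(\|\bar\eta_2\|_*+\Theta|\zeta|\big).\label{i5}
\end{align}
\end{subequations}
\end{lem}

\begin{proof}
Inequality \eqref{i1} follows from \eqref{aug1} and \eqref{im2}. Inequality \eqref{i2} follows from \eqref{aug2} and $\dot a=\delta\dot k/(1+|k|)^2$.

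The point $(a\psi,a\dot\psi)$ lies in $[-1,1]^2$, and $(e,\dot e)$ differs from it by $(z,\zeta-z+\Gamma\bar\eta_1)$. Each monomial of degree at most $q$ therefore changes by at most $C\nu$ between these points. Also $|\dot a|+|\dot z|+\|\dot{\bar\eta}_1\|\le C\nu$. Since $|P_{ij}|\le\Theta$ and $m\le\Theta$, Lemma~\ref{l2} gives
\[
|\Delta|+m|\zeta|+\|\dot a\,\partial_a\eta^\star\|\le C\Theta\nu .
\]
In \eqref{aug3}, apply \eqref{im2} to $G_2(\eta^\star+\bar\eta_2)-G_2(\eta^\star)$. The remainder has norm at most $C\Theta\nu$, because $G_2$ is globally Lipschitz. This proves \eqref{i3}. Inequality \eqref{i4} follows from \eqref{aug4} and $\Gamma\eta_2-U=\Gamma\bar\eta_2+m\Gamma N_2\zeta$. Finally, \eqref{i5} follows from \eqref{cert} and $\eta^\star=\eta_2-\bar\eta_2-mN_2\zeta$.
\end{proof}

\subsection{Robust output regulation without parameter bounds}

We complete the design by setting
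\begin{equation}\label{e0}
K=200c,\qquad \varepsilon_0=\frac{1}{8c\,(3cK)^p}.
\end{equation}
Fix $(w,\sigma,\mathbb V)$. The steady-state signals and their derivatives are polynomial functions of $v$, so
\begin{equation}\label{A}
\A=\big\{X:\ x=\col(\mathbf x_1,\mathbf x_2),\ \eta_1=J_{2n_1}\mathbf x_2,\ \eta_2=J_{2n_2}\mathbf u,\ k=0\big\}
\end{equation}
is compact. It is the set on which $k,z,\zeta,\bar\eta_1,\bar\eta_2$ all vanish. It is invariant by \eqref{gain} and \eqref{aug}, and $e=0$ on it. We first show that the solutions are ultimately bounded.

\begin{lem}\label{l4}
Under Assumptions \ref{a1} and \ref{a2}, for every $D\ge0$ there is $R_D$ with the following property. For every $R\ge0$, the maximal solutions with $|X(0)|_\A\le R$ and $\|d\|_\infty\le D$ exist on $[0,\infty)$, are uniformly bounded, and satisfy $|X(t)|_\A\le R_D$ after a common finite time.
\end{lem}

\begin{proof}
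In this proof, constants may depend on $(w,\sigma,\mathbb V)$. Let $\bar\Theta$ be a bound for $\Theta$. From $\dot e=-e+\zeta+\Gamma\bar\eta_1+a(\psi+\dot\psi)$ and Young's inequality,
\[
\ddt\rho(|e|)\le-\rho(|e|)+\rho\big(|\zeta|+\|\bar\eta_1\|+1\big).
\]
Moreover, $\rho(|z|)\le2^q(\rho(|e|)+2)$. Let $W=m|\zeta|+2\|\bar\eta_2\|_*+6\cdot2^qc\bar\Theta\rho(|e|)$. By \eqref{i3} and \eqref{i4}, there are constants $B_1,B_2$ such that
\begin{align*}
\dot W&\le-\tfrac12W-|\zeta|^{q+1}+B_1\big(1+\rho(|\zeta|)+\rho(\|\bar\eta_1\|)+|d|\big)\\
&\le-\tfrac12W+B_2\big(1+\rho(\|\bar\eta_1\|)+|d|\big).
\end{align*}
Together with \eqref{i1} and $|a|\le1$, this bounds $(x,\eta_1,\eta_2)$ in terms of $(R,D)$. Hence $\dot k$ is bounded in terms of $(R,D)$, and the solution exists for all $t\ge0$. After a time $t_1=t_1(R,D)$, the bound on $(x,\eta_1,\eta_2)$ depends on $D$ only.

Consequently, there is $B=B(D)\ge1$ such that, whenever $t\ge t_1$ and $|k|\ge1$,
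\begin{gather*}
\ddt|k|\le B(|z|+|\zeta|)-\frac1B,\qquad m\ddt|\zeta|\le-|k||\zeta|+B,\\
\ddt|z|\le-|z|+|\zeta|+\|\bar\eta_1\|+\frac B{|k|}.
\end{gather*}
The first inequality uses $|a|\ge\delta/2$ and the bound on $\eta_2$. Put $k^*=6B^3$ and
\[
Q=|k|+B|z|+B\|\bar\eta_1\|_*+2Bm|\zeta|/k^* .
\]
If $t\ge t_1$ and $|k|\ge k^*$, then $\dot Q\le-1/B+3B^2/k^*=-1/(2B)$. For $t\ge t_1$, we also have $0\le Q-|k|\le B_3$, where $B_3$ depends on $D$ only. Thus $Q$ decreases at a fixed rate until it reaches $k^*+B_3$, and it does not exceed this value afterwards.
\end{proof}

The next lemma is the central step. It shows that the leakage creates no spurious steady state, however large the plant coefficients are.

\begin{lem}\label{l5}
Under Assumptions \ref{a1} and \ref{a2}, with the choice \eqref{e0}, every bounded entire solution lies in $\A$.
\end{lem}

\begin{proof}
By \eqref{i1} and boundedness, $\bar\eta_1\equiv0$. Wherever $k<0$, we have $\dot k\ge|\varepsilon|>0$. If $k(t_0)<0$, then $k\le k(t_0)$ on $(-\infty,t_0]$, so $\dot k$ has a positive lower bound there. This contradicts boundedness. Hence $k$, $a$ and $\varepsilon$ are nonnegative, and $\nu=\phi+\varepsilon$. Define
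\[
Y=\|\bar\eta_2\|_*/\Theta,\qquad r=(K\Theta)^{-p}.
\]
By \eqref{Th} and the boundedness of $\Theta$,
\begin{equation}\label{r}
\inf_t r>0,\qquad |\dot r|\le r/4,\qquad r\le\Theta r\le1/K,\qquad r^{\alpha-1}=K\Theta .
\end{equation}
Inequalities \eqref{i3} and \eqref{i5} give
\begin{align}
\dot Y&\le-\tfrac34Y+c(\phi+\varepsilon),\label{Y}\\
a^q\Theta&\le c(1+\|\eta_2\|)+c\Theta(Y+|\zeta|).\label{c2}
\end{align}
We shall use twice the following consequence of \eqref{leak} and \eqref{e0}:
\begin{equation}\label{imp}
a^q\Theta\le3c(1+\|\eta_2\|)\quad\Longrightarrow\quad\varepsilon\le\frac r{8c}.
\end{equation}
Consider the region
\begin{equation}\label{box}
|\zeta|\le r,\qquad |z|\le2r,\qquad Y\le16cr .
\end{equation}

\emph{Step 1: \eqref{box} holds at arbitrarily negative times.} Integrate \eqref{gain} and \eqref{Y} over $[t,0]$. Since $k$ and $Y$ are bounded,
\[
\int_t^0\phi=\int_t^0\varepsilon+O(1),\qquad
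\int_t^0Y\le\frac{8c}3\int_t^0\varepsilon+O(1)\qquad(t\to-\infty).
\]
Thus $\int_t^0(Y+\phi-4c\varepsilon)$ is bounded above. Hence there are times $t_j\to-\infty$ at which
\begin{equation}\label{sel}
Y+\phi\le4c\varepsilon+o(1).
\end{equation}
At these times, \eqref{c2}, \eqref{eps} and $|\zeta|\le\phi$ yield
\[
a^q\Theta\le c(1+\|\eta_2\|)+4c^2\varepsilon_0\,a^q\Theta+o(1).
\]
Since $4c^2\varepsilon_0\le1/2$, the hypothesis of \eqref{imp} holds at $t_j$ for large $j$. Then \eqref{sel} gives $Y+\phi\le r/2+o(1)$. As $\inf r>0$, we obtain $Y+\phi\le r$ at $t_j$ for large $j$. This implies \eqref{box}.

\emph{Step 2: the solution cannot leave \eqref{box}.} In this region $|z|,|\zeta|\le1$, so
\begin{equation}\label{ph}
\phi\le2|z|+2|\zeta|\le6r .
\end{equation}
Also $\Theta(Y+|\zeta|)\le17c/K\le1$. By \eqref{c2} and \eqref{imp}, $\varepsilon\le r$. Therefore $\phi+\varepsilon\le7r$. On the three faces of \eqref{box}, inequalities \eqref{i2}, \eqref{Y}, \eqref{i4} and \eqref{r} give
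\begin{align*}
|z|=2r:&\qquad \ddt(|z|-2r)\le-2r+r+\tfrac7{16}r+\tfrac12r<0,\\
Y=16cr:&\qquad \ddt(Y-16cr)\le-12cr+7cr+4cr<0,\\
|\zeta|=r:&\qquad m\ddt(|\zeta|-r)\le\big(-K+16c+7c+\tfrac14\big)\Theta r<0.
\end{align*}
The right-hand sides of \eqref{i2}, \eqref{Y} and \eqref{i4} are continuous in time. Each of these derivatives is therefore negative almost everywhere near a time of contact with its face, and the solution cannot exit. By Step~1, \eqref{box} holds for all $t\in\R$.

\emph{Step 3: a strictly decreasing function.} By \eqref{box} and \eqref{r}, $|\zeta|^\alpha\ge K\Theta|\zeta|$. Let $Z=m|\zeta|/\Theta\le|\zeta|$. From \eqref{i4}, \eqref{Th} and \eqref{Y},
\[
\ddt(Z+4Y)\le-(K-1)|\zeta|-2Y+5c(\phi+\varepsilon).
\]
Define
\[
V_0=k+4|z|+\frac{Z+4Y}{20c}\ \ge0 .
\]
Using \eqref{gain}, \eqref{i2}, $\delta\le1/16$, $(K-1)/(20c)\ge9$, and then \eqref{ph}, we obtain
\begin{align*}
\dot V_0&\le\tfrac32\phi-\tfrac12\varepsilon-4|z|-5|\zeta|-\frac{Y}{10c}\\
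&\le-|z|-2|\zeta|-\frac Y{10c}-\frac\varepsilon2 .
\end{align*}
Since $V_0$ is bounded, $z$, $\zeta$, $Y$ and $\varepsilon$ tend to zero along some sequence of times tending to $-\infty$. Since $\eta_2$ is bounded, \eqref{leak} shows that $k$ also tends to zero along this sequence, and so does $V_0$. But $V_0$ is nonnegative and nonincreasing. Hence $V_0\equiv0$, and the solution lies in $\A$.
\end{proof}

Lemmas \ref{l4} and \ref{l5} lead to the solution of Problem~\ref{p1}.

\begin{thm}\label{thm1}
Under Assumptions \ref{a1} and \ref{a2}, for any $\alpha\in(0,1)$ and $\delta\in(0,1/16]$, the control law \eqref{reg}, \eqref{leak}, \eqref{e0} solves Problem~\ref{p1} with the set $\A$ in \eqref{A}. It is locally H\"older continuous with exponent $\alpha$, and it is constructed from $q,n_v,\bar\omega,\alpha,\delta$ alone.
\end{thm}

\begin{proof}
Only \eqref{iss} remains to be shown. We use asymptotic gains as in \cite{SW}, and give the details because the vector field is not Lipschitz. Let
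\[
\Lambda(R,D,t)=\sup\big\{|X(t')|_\A:\ t'\ge t,\ |X(0)|_\A\le R,\ \|d\|_\infty\le D\big\}.
\]
This is finite by Lemma~\ref{l4}. It is nondecreasing in $R$ and $D$ and nonincreasing in $t$. We claim that
\begin{equation}\label{lim}
\lim_{D\to0,\ t\to\infty}\Lambda(R,D,t)=0\ \text{ for every }R,\qquad \lim_{R\to0}\Lambda(R,R,0)=0 .
\end{equation}
Take solutions $X_j$ with bounded initial states and $\|d_j\|_\infty\to0$, and take times $t_j\ge0$. These solutions are uniformly bounded and equicontinuous. If $t_j\to\infty$, a subsequence of $X_j(t_j+\cdot)$ converges locally uniformly to a bounded entire solution, which lies in $\A$ by Lemma~\ref{l5}. If $t_j$ is bounded and $|X_j(0)|_\A\to0$, a subsequence of $X_j$ converges locally uniformly to a bounded undisturbed solution that starts in $\A$. By invariance, it extends backward inside $\A$, so it too lies in $\A$ by Lemma~\ref{l5}. In both cases $|X_j(t_j)|_\A\to0$ along the subsequence. This proves \eqref{lim}.

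By the second limit, $\Lambda(R,D,0)\le\gamma_1(\max\{R,D\})$ for some $\gamma_1\in\mathcal K_\infty$. Put $\Lambda_\infty(D)=\sup_R\lim_{t\to\infty}\Lambda(R,D,t)$. This function is nondecreasing and at most $R_D$. For $D\le1$, restarting the solutions after the time given by Lemma~\ref{l4} shows that $\Lambda_\infty(D)=\lim_{t\to\infty}\Lambda(R_1,D,t)$. By the first limit in \eqref{lim}, $\Lambda_\infty\le\gamma_2$ for some $\gamma_2\in\mathcal K_\infty$. Define
\[
\gamma(D)=\max\{\gamma_1(D),\gamma_2(2D)\},\qquad
\beta_0(R,t)=\sup_{D\ge0}\ \max\{\Lambda(R,D,t)-\gamma(D),0\}.
\]
Only $D\le R$ contributes to the supremum, and $\beta_0(R,t)\le\gamma_1(R)$.

Moreover, $\beta_0(R,t)\to0$ as $t\to\infty$. Otherwise there are $t_j\to\infty$ and $D_j\to D$ for which $\Lambda(R,D_j,t_j)-\gamma(D_j)$ has a positive lower bound. The case $D=0$ contradicts \eqref{lim}. If $D>0$, then $D_j\le3D/2\le2D_j$ for large $j$. Hence
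\[
\Lambda(R,D_j,t_j)\le\gamma_2(3D/2)+o(1)\le\gamma(D_j)+o(1),
\]
which is again a contradiction. The function $\beta_0$ is monotone in each argument and tends to zero as $R\to0$ or $t\to\infty$. It is therefore bounded by some $\beta\in\mathcal{KL}$, and \eqref{iss} follows.
\end{proof}

\begin{cor}\label{cor1}
Under the conditions of Theorem~\ref{thm1}, the following statements hold for every $(w,\sigma,\mathbb V)$.
\begin{enumerate}
\item[(i)] There are a smooth function $V$ and $\underline\alpha,\bar\alpha\in\mathcal K_\infty$ such that $\underline\alpha(|X|_\A)\le V(X)\le\bar\alpha(|X|_\A)$, and $\dot V\le-V$ when $d=0$.
\item[(ii)] For every initial state and every bounded $d$, however large,
\[
\limsup_{t\to\infty}\frac1t\int_0^t|e(\tau)|\,d\tau\le2\delta .
\]
\end{enumerate}
\end{cor}

\begin{proof}
Represent the clock by a rotation of the unit circle. The undisturbed closed loop is then a continuous vector field on a closed subset of a Euclidean space, and the compact set $\A$ is globally asymptotically stable by \eqref{iss}. Under these conditions, the converse theorem of \cite{CTG}, with an empty jump set, provides the function in (i). Since $k$ is bounded, \eqref{gain} and \eqref{eps} give $\int_0^t\phi\le\delta t+O(1)$. Statement (ii) follows from $|e|\le|z|+\delta\le\phi+\delta$.
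\end{proof}

\begin{rem}
Theorem~\ref{thm1} is a solvability result. The regulator has high order, and the choice \eqref{e0} is conservative. Near $\A$ the leakage is of order $|k|^{pq}$, so we claim neither an exponential rate nor a linear gain $\gamma$. The regulator does contain a dynamic gain. Unlike the adaptive gain in \cite[Corollary~1]{Lu}, it stays bounded under every bounded disturbance and returns to zero when the disturbance vanishes. On the other hand, \cite{Lu} allows $b$ to depend on $v$ and requires only the steady-state signals to be polynomial.
\end{rem}

\subsection{Limits of the result}

We now show that the fractional power and the frequency bound are not artifacts of the design. In this subsection $h=0$, so that $e=x_1$.

\begin{thm}\label{thm2}
\begin{enumerate}
\item[(i)] No control law \eqref{law} that is locally Lipschitz in $(\vartheta,e,x)$, uniformly in $t$, solves Problem~\ref{p1} for the family $\dot x_2=wx_2+u+d$, $w\ge0$.
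\item[(ii)] Suppose that a law \eqref{law} solves Problem~\ref{p1} for the double integrator $\dot x_2=u+d$. Then, for every sufficiently large $\omega$, its closed loop with $\dot x_2=u+\cos\omega t$ has a solution with $e\not\to0$. Hence, for $n_v\ge2$, the bound $\bar\omega$ cannot be dropped from Assumption~\ref{a1}.
\item[(iii)] For any law as in (ii), there is a bounded piecewise continuous $w:[0,\infty)\to\R^2$ such that its closed loop with $\dot x_2=w(t)^Tx+u$ has a solution with $e\not\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose that such a law exists. Take $\mathbb V=\{0\}$, and let $\A_w$ be the set in Problem~\ref{p1}. An entire solution in $\A_w$ has $x\equiv0$, and hence $u\equiv0$. It is therefore also a bounded entire solution for the parameter $w=0$. Letting the initial time tend to $-\infty$ in \eqref{iss} shows that it lies in $\A_0$. Thus $\A_w\subset\A_0$ for all $w$.

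Let $L$ be a Lipschitz constant of $F$ and $H$ on the closed unit neighborhood of $\A_0$, with respect to the norm $|x_1|+|x_2|+\|\vartheta\|$. Take $w=4L+2$ and $d=0$. Choose a solution in $\A_w$, with regulator state $\vartheta^*(t)$, and change its initial plant state to $x(0)=\col(0,\xi)$ with $\xi>0$. For small $\xi$, the perturbed solution stays in the unit neighborhood of $\A_0$, by \eqref{iss}. Let $Q=x_2-|x_1|-\|\vartheta-\vartheta^*\|$. While $Q>0$, both $|u|$ and $\|\dot\vartheta-\dot\vartheta^*\|$ are at most $2Lx_2$, so
\[
\dot Q\ge(w-1-4L)x_2=x_2\ge Q .
\]
Since $Q(0)=\xi>0$, $Q$ is unbounded. This is a contradiction.

(ii) Consider all solutions of the double integrator loop with $\|x(0)\|\le1$, $\vartheta(0)=0$ and $|d|\le1$. By \eqref{iss}, they stay in one compact set, on which the vector field is bounded and $H$ is uniformly continuous. Hence there is $\tau>0$ such that all of them satisfy
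\begin{equation}\label{eq}
|u(t)-u(t')|\le1/4\quad\text{whenever }|t-t'|\le\tau .
\end{equation}
Take such a solution with $d=\cos\omega t$ and $\omega\ge\pi/\tau$. If $e\to0$, two applications of Barbalat's lemma give $x_2\to0$ and $u+\cos\omega t\to0$. This contradicts \eqref{eq}.

(iii) Let $t_j=j\tau$, $\vartheta(0)=0$ and $x_2(0)=0$. Choose $x_1(0)\in(0,1)$ with $x_1(0)/\tau^2$ irrational. At time $t_j$, select an integer $A_j$ with $|A_j-u(t_j)|\le1/2$. On $[t_j,t_{j+1})$, set $\dot x_2=A_j$, solve \eqref{law} along this plant trajectory, and define $d=A_j-u$. As long as $|d|\le1$, the solution stays in the compact set above, and \eqref{eq} gives $|d|\le3/4$. The construction therefore continues for all time.

By induction, $x_2(t_j)\in\tau\mathbb Z$ and $x_1(t_j)\in x_1(0)+\frac12\tau^2\mathbb Z$. Suppose that $x_2(t)=0$ for some $t\in[t_j,t_{j+1}]$. Then $x_1(t)=x_1(t_j)$ if $A_j=0$, and $x_1(t)=x_1(t_j)-x_2(t_j)^2/(2A_j)$ otherwise. In both cases $x_1(t)\in x_1(0)+\tau^2\mathbb Q$, so $x(t)\ne0$. By boundedness, $(x(t_j),A_j)$ takes finitely many values. The trajectory thus consists of finitely many distinct compact arcs, and $\inf_t\|x(t)\|>0$.

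Hence $w(t)=d(t)x(t)/\|x(t)\|^2$ is bounded and piecewise continuous, and $\dot x_2=w(t)^Tx+u$. Since $\dot x_2$ is bounded, $e\to0$ would imply $x\to0$, which is impossible.
\end{proof}

\begin{rem}
Statement (iii) shows that Problem~\ref{p1} cannot be solved for our class by a domination argument that applies equally to all bounded time-varying coefficients. Some further structure of the coefficients must be used. In our proof, this happens in Lemma~\ref{l2}.
\end{rem}

\section{Application to the Duffing System}\label{s4}

Consider the example of \cite{Lu} with an additional unmodeled disturbance:
\begin{gather*}
\dot x_1=x_2,\qquad \dot x_2=-w_1x_1-w_2x_1^3-w_3x_2+u+v_2+d,\\
\dot v_1=\sigma v_2,\qquad \dot v_2=-\sigma v_1,\qquad e=x_1-v_1 .
\end{gather*}
The ranges used in \cite{Lu} are $w\in[-2,2]^3$, $v(0)\in[-3,3]^2$ and $\sigma\in[0.1,2]$. Assumptions \ref{a1} and \ref{a2} hold, with $q=3$ and $\bar\omega=2$, for
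\[
w\in\R^3,\qquad v(0)\in\R^2,\qquad \sigma\in[0,2].
\]
By Theorem~\ref{thm1} and Corollary~\ref{cor1}, one regulator gives exact regulation, ISS and a strict Lyapunov function for every member of this family. This includes $v(0)=0$ and $w_2=0$, where steady-state harmonics vanish. The choice $w_1=w_2=0$, $w_3\le0$, $v=0$ gives the systems used in the proof of Theorem~\ref{thm2}(i). Hence no locally Lipschitz regulator solves Problem~\ref{p1} for the Duffing family.

The probing signal can be written explicitly. Here $\mathbf x_2=\sigma v_2$ and
\begin{align*}
\mathbf u&=(w_1-\sigma^2)v_1+(w_3\sigma-1)v_2+w_2v_1^3,\\
P&=-\mathbf u-(w_1+3w_2v_1^2)e-3w_2v_1e^2-w_2e^3-w_3\dot e .
\end{align*}
The proofs use $(n_1,\Omega_1)$ only through \eqref{ode}, and they need \eqref{ind} only for the monomials that occur in $P$. The frequencies are $l\sigma$ with $|l|\le3$, so we may take $n_1=7$, $\Omega_1=6$, $\varpi=13$ and
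\[
\psi(t)=\tfrac1{39}(\cos13t+\cos26t).
\]
The functions $\psi^3,\psi^2,1,\dot\psi,\psi,\ddot\psi$ are linearly independent. Indeed, the first four are eliminated in turn by the harmonics $\cos78t$, $\cos52t$, $1$ and $\sin13t$, and the last two are not proportional. The second internal model is then built with $n_2=91$ and $\Omega_2=84$.

\section{Conclusion}\label{s5}

For second-order polynomial systems with a constant positive control gain, exact regulation with a strict Lyapunov function and ISS requires neither bounds on the plant parameters nor excitation from the exosystem. Bounds on the degree of the plant and on the order and frequencies of the exosystem suffice. The frequency bound cannot be removed, and the regulator can have any H\"older exponent below one but cannot be locally Lipschitz. We have not determined whether exponential convergence is attainable, or whether the regulator can be made time-invariant on a Euclidean state space.

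\begin{thebibliography}{99}

\bibitem{FW} B.~A. Francis and W.~M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol.~12, no.~5, pp.~457--465, 1976.

\bibitem{IB} A.~Isidori and C.~I. Byrnes, ``Output regulation of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~2, pp.~131--140, 1990.

\bibitem{HC} J.~Huang and Z.~Chen, ``A general framework for tackling the output regulation problem,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~12, pp.~2203--2218, 2004.

\bibitem{SIM} A.~Serrani, A.~Isidori, and L.~Marconi, ``Semi-global nonlinear output regulation with adaptive internal model,'' \emph{IEEE Trans. Autom. Control}, vol.~46, no.~8, pp.~1178--1194, 2001.

\bibitem{LCH} L.~Liu, Z.~Chen, and J.~Huang, ``Parameter convergence and minimal internal model with an adaptive output regulation problem,'' \emph{Automatica}, vol.~45, no.~5, pp.~1306--1311, 2009.

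\bibitem{MN} A.~P. Morgan and K.~S. Narendra, ``On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$,'' \emph{SIAM J. Control Optim.}, vol.~15, no.~1, pp.~163--176, 1977.

\bibitem{And} B.~D.~O. Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol.~21, no.~3, pp.~247--258, 1985.

\bibitem{BI} C.~I. Byrnes and A.~Isidori, ``Nonlinear internal models for output regulation,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~12, pp.~2244--2247, 2004.

\bibitem{MP} L.~Marconi and L.~Praly, ``Uniform practical nonlinear output regulation,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~5, pp.~1184--1202, 2008.

\bibitem{IMP} A.~Isidori, L.~Marconi, and L.~Praly, ``Robust design of nonlinear internal models without adaptation,'' \emph{Automatica}, vol.~48, no.~10, pp.~2409--2419, 2012.

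\bibitem{WGCB} S.~Wang, M.~Guay, Z.~Chen, and R.~D. Braatz, ``A nonparametric learning framework for nonlinear robust output regulation,'' \emph{IEEE Trans. Autom. Control}, DOI: 10.1109/TAC.2024.3470065, 2024.

\bibitem{Lu} M.~Lu, M.~Guay, T.~Harry, S.~Wang, and J.~Cooper, ``Nonadaptive output regulation of second-order nonlinear uncertain systems,'' arXiv:2505.21838, 2025.

\bibitem{WGB} S.~Wang, M.~Guay, and R.~D. Braatz, ``Nonadaptive learning in robust nonlinear output regulation,'' arXiv:2608.17262, 2026.

\bibitem{IK} P.~A. Ioannou and P.~V. Kokotovi\'c, ``Instability analysis and improvement of robustness of adaptive control,'' \emph{Automatica}, vol.~20, no.~5, pp.~583--594, 1984.

\bibitem{IT} P.~A. Ioannou and K.~S. Tsakalis, ``A robust direct adaptive controller,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~11, pp.~1033--1043, 1986.

\bibitem{NA} K.~S. Narendra and A.~M. Annaswamy, ``A new adaptive law for robust adaptation without persistent excitation,'' \emph{IEEE Trans. Autom. Control}, vol.~32, no.~2, pp.~134--145, 1987.

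\bibitem{KK1} I.~Karafyllis and M.~Krstic, ``Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties,'' \emph{Syst. Control Lett.}, vol.~185, 2024.

\bibitem{KK2} I.~Karafyllis and M.~Krstic, ``Global stability notions to enhance the rigor and robustness of adaptive control,'' arXiv:2410.16691, 2024.

\bibitem{BB} S.~P. Bhat and D.~S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol.~38, no.~3, pp.~751--766, 2000.

\bibitem{KS} G.~Kreisselmeier and M.~C. Smith, ``Stable adaptive regulation of arbitrary $n$th-order plants,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~4, pp.~299--305, 1986.

\bibitem{CHW} C.~Cao, N.~Hovakimyan, and J.~Wang, ``Intelligent excitation for adaptive control with unknown parameters in reference input,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~8, pp.~1525--1532, 2007.

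\bibitem{AG} V.~Adetola and M.~Guay, ``Finite-time parameter estimation in adaptive control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~3, pp.~807--811, 2008.

\bibitem{McS} E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, no.~12, pp.~837--842, 1934.

\bibitem{SW} E.~D. Sontag and Y.~Wang, ``New characterizations of input-to-state stability,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~9, pp.~1283--1294, 1996.

\bibitem{CTG} C.~Cai, A.~R. Teel, and R.~Goebel, ``Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~3, pp.~734--748, 2008.

\end{thebibliography}
\end{document}
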